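# Maximum Inner Product Search at the Speed of the Best Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms solve Maximum Inner Product Search (MIPS) without preprocessing by sampling coordinates at random. For accuracy $\epsilon$ they spend about $1/\epsilon^2$ operations per vector. A well-chosen sample can be much smaller, but the general methods for choosing one first read a whole random sample. We show that, for every bounded dataset, a nearly best sample can be found in about the time needed to read it.

Suppose that samples of $\kappa\ge1/\epsilon$ coordinates suffice for $n$ vectors when chosen with full knowledge of the data and the query. Our algorithm is told nothing about the data. It finds a sample of size $\tilde O(\kappa)$ and estimates all $n$ inner products in time $\tilde O(n\kappa+\kappa^\omega)$, where $\omega<2.38$. It reads $\tilde O(\kappa(n+\kappa))$ entries, which is minimax optimal up to logarithms. For data with a hidden factorization of bounded norm, the time per vector falls from $1/\epsilon^2$ to $1/\epsilon$. The same cost per row and column suffices to solve a zero-sum game.

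## 1 Introduction

In MIPS we are given vectors $v_1,\dots,v_n\in\mathbb R^N$ and a query $q$, and we seek an index that approximately maximizes $q^Tv_i$. Most methods first build an index (Shrivastava and Li 2014). Liu, Wu and Mozafari (2019) observed that this work is wasted when queries are few or the data change. Their BoundedME algorithm treats each vector as a bandit arm and each coordinate product as a pull. With no preprocessing, it finds a vector whose normalized inner product is within $\epsilon$ of the best.

**Motivation I: The Cost of Random Samples.** At fixed confidence, BoundedME runs in time $O(n\sqrt N/\epsilon)$. This is the geometric mean of the cost $nN$ of exhaustive search and the cost $n/\epsilon^2$ of random sampling, so it never beats both. Discrepancy theory shows that random samples are often far from the best ones. If the data matrix has a factorization of norm $\gamma$, for example, then $\tilde O(\gamma/\epsilon)$ well-chosen coordinates preserve every inner product, whatever the dimension.

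**Motivation II: The Cost of Good Samples.** The general way to find such coordinates is to draw $\tilde O(1/\epsilon^2)$ at random and halve them repeatedly by discrepancy minimization. The first halving reads $n/\epsilon^2$ entries, which is enough to answer the query directly. The search for a good sample thus costs everything that the sample would save. We ask whether this is unavoidable.

*Table 1: Methods that build no index. Here $\kappa$ is the best sample size, up to logarithms (Section 4).*

| Method | Time | Must be given | Output |
|---|---|---|---|
| BalancedHalving (this paper) | $\tilde O(n\kappa+\kappa^\omega)$ | Nothing | All means; sample of size $\tilde O(\kappa)$ |
| BoundedME | $O(n\sqrt N/\epsilon)$ | Nothing | Near-best arm |
| Median elimination | $O(n/\epsilon^2)$ | Nothing | Near-best arm |
| Sampling, then discrepancy minimization | $\tilde O(n/\epsilon^2+\mathrm{poly}(1/\epsilon))$ | Nothing | All means; sample of size $\tilde O(\kappa)$ |
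| Kernel thinning | $\tilde O(n\gamma/\epsilon+\gamma^2/\epsilon^2)$ | Kernel of a factorization | All means; sample of size $\tilde O(\gamma/\epsilon)$ |

**Our Approach.** We also halve the sample, but we read very little of it. A halving is accurate if all the vectors lie in a known ellipsoid of small trace. We show that orthogonalizing a few random vectors, with harmonic weights, gives an ellipsoid that contains most of the others. Membership can then be certified from a few coordinates of each vector, in time nearly linear in their number. The certificate is sound for every bounded vector, which matters because the best vector may be atypical. Certified vectors are set aside and the process repeats on the rest.

Our contributions are as follows.

- We give an algorithm that, for every bounded matrix, finds a sample of nearly the best size in time $\tilde O(n\kappa+\kappa^\omega)$ (Theorem 1). This bound counts all arithmetic, and it applies to MIPS and to matrix–vector products (Corollary 1).
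- We prove a matching lower bound on pulls for arbitrary adaptive algorithms (Theorem 2). Our running time is therefore minimax optimal up to logarithms when $n\ge\kappa^{\omega-1}$ and $N\ge\kappa$.
- We solve $n\times N$ zero-sum games with leading cost $\tilde O((n+N)\kappa)$, in place of the $\tilde O((n+N)/\epsilon^2)$ of Grigoriadis and Khachiyan (1995) (Theorem 3).

## 2 Related Work

### 2.1 Existing Approaches to Bandit MIPS

BoundedME builds on median elimination (Even-Dar, Mannor and Mansour 2002). BanditMIPS (Tiwari et al. 2024) adapts to the gaps between arms and pays their inverse squares. Baharav and Tse (2019) and Saad, Blanchard and Verzelen (2023) evaluate arms on common samples, and gain when differences between pairs of arms have small variance. Our gain does not require this.

Control variates learned from other rows go back at least to Boyaval and Lelièvre (2010). Low-rank predictions have recently been used in this way for model evaluation (Tolochinsky, Tenzer and Romano 2026; Fisch et al. 2026). There an entry is expensive and arithmetic is cheap. In MIPS an entry costs one multiplication, so saving entries helps only if the other work is equally small.

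### 2.2 Existing Approaches to Sample Selection

Halving by low-discrepancy colorings is classical (Matoušek, Welzl and Wernisch 1993). Hereditary discrepancy is determined, up to logarithms, by minors (Lovász, Spencer and Vesztergombi 1986; Matoušek 2013) and by enclosing ellipsoids (Matoušek, Nikolov and Talwar 2020).

The coloring algorithms for general matrices read their whole input (Bansal 2010; Larsen 2023; Deng et al. 2025). The last two build a subspace that is close to every row, as we do. Faster constructions need a given kernel (Dwivedi and Mackey 2024; Shetty, Dwivedi and Mackey 2022) or a set system with low crossing numbers (Csikós and Mustafa 2021).

Several of our tools are borrowed. Lemma 3 is the walk of Alweiss, Liu and Sawhney (2021), with a proof following Dwivedi and Mackey. Gram–Schmidt residuals are bounded through determinants by DeVore, Petrova and Wojtaszczyk (2013). Learning from uniformly sampled rows follows Cohen et al. (2015), and sketching many quadratic forms at once follows Spielman and Srivastava (2011). Our allocation of effort across levels resembles multilevel Monte Carlo (Heinrich 2001). The new step is to find and certify the ellipsoid in sublinear time (Lemmas 4–6).

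## 3 A Discrepancy Approach to MIPS

Let $A\in[-1,1]^{n\times N}$, and let $\nu$ be a distribution on its columns that can be sampled in constant time. The *true means* are the entries of $A\nu$. The setting of Liu, Wu and Mozafari has $A_{ij}=v_i^{(j)}q^{(j)}$ and uniform $\nu$. A *pull* reveals one entry of $A$. We let the algorithm choose the column, as it can in MIPS. An arm is *$\epsilon$-optimal* if its mean is less than $\epsilon$ below the largest mean.

A nonempty multiset $S$ of columns is an *$\epsilon$-sample* for $\nu$ if it lies in the support of $\nu$ and
$$\Big\|\frac1{|S|}\sum_{j\in S}A_{\cdot j}-A\nu\Big\|_\infty\le\epsilon .$$
Given such an $S$, all means can be estimated in time $O(n|S|)$.

Throughout, $0<\epsilon,\delta<1$ and $L=\lceil C\ln(2n/(\epsilon\delta))\rceil$ for a large absolute constant $C$. The notation $\tilde O$ hides powers of $L$, and $\|\cdot\|$ is the Euclidean norm. Time counts exact real operations and draws of uniform or Gaussian variables. We fix $\omega\in(2,2.38)$ such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$. All our bounds also hold with $\omega=3$ and ordinary multiplication.

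## 4 The Best Sample Size

Our benchmark is the least integer $s_\epsilon(A)$ such that every distribution $\nu$ has an $\epsilon$-sample of size at most $s_\epsilon(A)$. The sample may depend on both $A$ and $\nu$, and no limit is placed on the effort of choosing it.

The analysis uses minors. Let $D(k)=D_A(k)$ be the maximum of $1$ and all numbers $|\det B|^{1/d}$, where $B$ is a $d\times d$ submatrix of $A$ with $d\le k$. Define
$$\kappa=\kappa_\epsilon(A)=\min\{k\in\mathbb N: D(k)\le\epsilon k\}.$$
Hadamard's inequality gives $D(k)\le\sqrt k$, so $1/\epsilon\le\kappa\le\lceil1/\epsilon^2\rceil$.

The function $D$ is unchanged by transposition. By multilinearity, it does not increase when the columns are replaced by any convex combinations of columns and their negatives. The same holds for rows.

**Lemma 1.** *(a) If $1\le k\le d$, then $D(d)\le\sqrt{ed/k}\,D(k)$.*

*(b) For every $d$, we have $D(d)^2\le e\,\epsilon^2\kappa\max\{\kappa,d\}$.*

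*(c) For $0<\alpha<1$, we have $\kappa_\alpha(A)\le4\kappa\max\{\epsilon/\alpha,(\epsilon/\alpha)^2\}$.*

**Lemma 2.** *We have $\kappa\le700\max\{s_\epsilon(A),\lceil\epsilon^{-1}\sqrt{\log_2(2/\epsilon)}\,\rceil\}$.*

Theorem 1 will give $s_\epsilon(A)=\tilde O(\kappa)$. Thus $\kappa$ and $s_\epsilon(A)+1/\epsilon$ agree up to logarithms. The following examples show what $\kappa$ captures.

- **Factorization with noise.** Suppose $A_{ij}=\langle u_i,z_j\rangle+E_{ij}$, where $\|u_i\|\le\gamma$, $\|z_j\|\le1$ and $|E_{ij}|\le\zeta$. The singular values of a $d\times d$ submatrix have arithmetic mean, and hence geometric mean, at most $\gamma+\zeta\sqrt d$. So $\kappa=O((1+\gamma)/\epsilon+\zeta^2/\epsilon^2)$.
- **Rank $r\ge1$.** Here $D(k)\le\sqrt r$, so $\kappa\le\lceil\sqrt r/\epsilon\rceil$. The case $r=N$ gives the rate of BoundedME.
- **Set systems.** For a $0/1$ matrix of fixed VC dimension $v\ge2$, Matoušek, Welzl and Wernisch (1993) show that $s_\epsilon(A)=\tilde O(\epsilon^{-2+2/(v+1)})$. The same bound holds for $\kappa$, even after the rows are replaced by convex combinations.

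## 5 BalancedHalving: An Algorithm for Finding a Nearly Best Sample

### 5.1 A Concentration Inequality for Signs

Let $y_1,\dots,y_m$ be vectors with $\|y_j\|^2\le3$. The *self-balancing walk* starts at $w_0=0$. At step $j$ it computes $\alpha_j=\langle w_{j-1},y_j\rangle/(6L)$ and aborts if $|\alpha_j|>1$. Otherwise it draws $x_j\in\{\pm1\}$ with mean $-\alpha_j$ and sets $w_j=w_{j-1}+x_jy_j$.

**Lemma 3.** *The walk aborts with probability at most $2me^{-L}$. For each fixed $u$, the probability that it finishes with $|\langle u,w_m\rangle|>\sqrt{12}\,L\|u\|$ is at most $2e^{-L}$.*

### 5.2 Learning and Testing an Ellipsoid

For a matrix $Z$ with rows $z_1,\dots,z_m$ and a vector $b\in\mathbb R^m$, let
$$\rho_Z(b)=\min_c\big\{\|b-Zc\|^2+\|c\|^2\big\}=b^T(I+ZZ^T)^{-1}b .$$
Appending columns to $Z$ cannot increase $\rho_Z$. Let $c$ be the minimizer, put $u=(b-Zc,c)$, and write $\mathbf e_j$ for the standard basis vectors. Then
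$$b_j=\langle u,(\mathbf e_j,z_j)\rangle,\qquad\|u\|^2=\rho_Z(b).\tag{1}$$
So the walk on the vectors $(\mathbf e_j,z_j)$ balances every row with small $\rho_Z$, without looking at that row. The next lemma supplies a $Z$ that works for most rows. Write $H_d=\sum_{t\le d}1/t$.

**Lemma 4.** *Let $B\in[-1,1]^{n\times m}$. Draw $b_1,\dots,b_d,b$ independently and uniformly from a nonempty set $\mathcal I$ of its rows. Let $u_1,\dots,u_d$ be the Gram–Schmidt orthonormalization of $b_1,\dots,b_d$, with $u_t=0$ when $b_t$ lies in the span of its predecessors. Let $Z$ have columns $\sqrt{d/t}\;u_t$. Then*
$$\|Z\|_F^2\le dH_d\qquad\text{and}\qquad\mathbb E\,\rho_Z(b)\le\frac{e\,m\,H_d\,D_B(d)^2}{d}.$$

We must now find out which rows are covered. Given $Z\in\mathbb R^{m\times d}$ and a radius $\Delta>0$, we draw a *test* as follows.

1. Put $\ell_j=\Delta^{-2}+\|z_j\|^2$, $\ell=\sum_j\ell_j$ and $h=\lceil8L(\ell+1)\rceil$.
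2. Draw $j_1,\dots,j_h$ independently with probabilities $\pi_j=\ell_j/\ell$. Let $P\in\mathbb R^{h\times m}$ have rows $\mathbf e_{j_t}^T/\sqrt{h\pi_{j_t}}$.
3. Put $Y=PZ$ and $F=[\,I\ \ Y\,]^T(I+YY^T)^{-1}$. Draw a $16L\times(h+d)$ matrix $\Gamma$ of independent $\mathcal N(0,1/(16L))$ entries, and compute $\Gamma F$.

The test *accepts* $b$ if $\|\Gamma FPb\|^2\le\Delta^2$. The same test is applied to all rows.

**Lemma 5.** *Fix $Z$ and any $b\in[-1,1]^m$.*

*(a) The test rejects $b$ with probability at most $\rho_Z(b)/\Delta^2$.*

*(b) If $\rho_Z(b)>5\Delta^2$, the test accepts $b$ with probability at most $(d+2)e^{-L}$.*

*(c) Drawing the test takes time $\tilde O(md+(h+d)^\omega)$. Applying it reads at most $h$ coordinates of $b$ and takes time $O(hL)$.*

### 5.3 The BalancedHalving Algorithm

Algorithm 1 eliminates certified rows in rounds, and doubles $d$ if any survive. It gives up, returning $\bot$, when $d$ approaches $m$.

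> **Algorithm 1: Enclose$(B,\Delta)$**, for $B\in[-1,1]^{n\times m}$
>
> 1. Let $Z$ have $m$ rows and no columns. If $m\le\Delta^2$, return $Z$.
> 2. Set $\mathcal I=[n]$ and $d=\lceil m/\Delta^2\rceil$.
> 3. If $2L^2d>m$, return $\bot$.
> 4. Repeat $L$ times:
>    - Build $Z'$ from $d$ random rows of $\mathcal I$ as in Lemma 4, and append its columns to $Z$.
>    - Draw a test for $(Z',\Delta)$, and delete the accepted rows from $\mathcal I$.
>    - If $\mathcal I$ is empty, return $Z$.
> 5. Double $d$ and go to step 3.

**Lemma 6.** *Suppose $1+\log_2m\le L$. With probability $1-O(nmL^2e^{-L})$, the following all hold.*

*(a) If $Z$ is returned, then $\|Z\|_F^2\le m$ and every row $b$ of $B$ has $\rho_Z(b)\le5\Delta^2$.*

*(b) Every $d$ that reaches step 3 satisfies $d\Delta^2\le15Lm\,D_B(d)^2$.*

*(c) If $\bot$ is returned, then $\Delta^2\le30L^3D_B(m)^2$.*

Algorithm 2 halves the sample until Enclose gives up. Let $\eta=\epsilon/(32L^3)$, and let $M_0$ be the least power of two that is at least $8L/\epsilon^2$.

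> **Algorithm 2: BalancedHalving$(A,\nu,\epsilon,\delta)$**
>
> 1. Let $S$ consist of $M_0$ independent draws from $\nu$.
> 2. Set $M=|S|$, $\Delta=\eta M$ and $J=[M/2]$. Split $S$ into ordered pairs $(a_j,a_j')$ for $j\in J$. Let $B$ have columns $(A_{\cdot a_j}-A_{\cdot a_j'})/2$, with entries read only when needed.
> 3. While $J$ is nonempty:
>    - Let $Z$ be the result of Enclose$(B_J,\Delta)$, where $B_J$ consists of the columns in $J$. If the result is $\bot$, **return** $S$.
>    - Let $J'=\{j\in J:\|z_j\|^2\le2\}$. Choose signs $x_j$ for $j\in J'$ by the walk on the vectors $(\mathbf e_j,z_j)$. If the walk aborts, report failure.
>    - Remove $J'$ from $J$.
> 4. From each pair keep $a_j$ if $x_j=1$ and $a_j'$ otherwise. Call the result $S$ and go to step 2.

**Theorem 1.** *For every $A\in[-1,1]^{n\times N}$ and every $\nu$, the following holds with probability at least $1-\delta$. BalancedHalving returns an $\epsilon$-sample of size $\tilde O(\kappa)$, using*
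$$\tilde O\big(\kappa(n+\kappa)\big)\text{ pulls}\qquad\text{and}\qquad\tilde O(n\kappa+\kappa^\omega)\text{ time}.$$
*The algorithm is not given $\kappa$. All three bounds remain true with $s_\epsilon(A)+1/\epsilon$ in place of $\kappa$.*

**Corollary 1.** *With the same probability and cost, one can estimate all true means within $\epsilon$ and find an $\epsilon$-optimal arm. In particular, let $V\in[-1,1]^{n\times N}$ have rows $v_i$, and put $\kappa=\kappa_\epsilon(V)$.*

*(a) For every $q\in[-1,1]^N$, MIPS is solved to error $\epsilon$ in $q^Tv/N$ in time $\tilde O(n\kappa+\kappa^\omega)$, without preprocessing.*

*(b) For every $q\in\mathbb R^N$, all entries of $Vq$ are computed within $\epsilon\|q\|_1$ in the same time plus $O(N)$.*

**Remark 1.** Theorem 1 assumes only bounded entries. It therefore covers every problem $\arg\max_i\sum_jf(i,j)$ with bounded $f$, including nearest neighbor search. Liu, Wu and Mozafari suggest computing the convex hull in advance when it has few extreme points. If there are $r$ of them, our cost per vector is $\tilde O(\sqrt r/\epsilon)$ without that step.

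## 6 Optimality

For a given dataset, no method that averages over a common sample can use fewer than $s_\epsilon(A)$ columns for every $\nu$. The next theorem applies to all algorithms, including those that return only an arm.

**Theorem 2.** *Let $n\ge2$, $N\ge4$ and $\epsilon\le1/16$, and let $\bar\kappa\ge1/\epsilon$ be an integer. Let $\nu$ be uniform. Suppose that, on every $A\in[-1,1]^{n\times N}$ with $\kappa_\epsilon(A)\le\bar\kappa$, an algorithm makes at most $T$ pulls and returns an $\epsilon$-optimal arm with probability at least $3/4$. Then*
$$T=\Omega\big(\min\{nN,\ n/\epsilon^2,\ \bar\kappa(n+\bar\kappa)\}\big).$$

Exhaustive search and median elimination attain the first two terms, and BalancedHalving attains the third up to logarithms. This determines the minimax number of pulls, up to logarithms, throughout the stated range.

## 7 Repeated Search: Matrix Games

One reason to avoid preprocessing is that MIPS serves as the inner step of optimization methods. A basic outer problem is to minimize $\max_i(Ay)_i$ over distributions $y$, which is a zero-sum game. The whole problem has the same leading cost as one search for each player.

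**Theorem 3.** *For every $A\in[-1,1]^{n\times N}$, with probability at least $1-\delta$, one can find distributions $x$ and $y$ with*
$$\max_i(Ay)_i-\min_j(A^Tx)_j\le\epsilon$$
*in time $\tilde O((n+N)\kappa+\kappa^\omega+\epsilon^{-4})$, without knowing $\kappa$. Here $\tilde O$ also hides powers of $\log N$.*

If $A$ has a factorization of bounded norm, the time is $\tilde O((n+N)/\epsilon+\epsilon^{-4})$. Up to logarithms, this improves on Grigoriadis and Khachiyan whenever $n+N\gg\epsilon^{-2}$. For square games, that is the whole range in which their algorithm is sublinear. The proof combines Theorem 1 with dyadic maintenance of matrix–vector products and rejection sampling, in the manner of Carmon et al. (2024).

## 8 Conclusion

A sample of nearly the best size for a dataset can be found at query time, at about the cost of using it. Consequently, bounds on the size of $\epsilon$-samples become bounds on the running time of MIPS, matrix–vector estimation and matrix games.

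The results are asymptotic. The logarithmic factors are large, and we have not studied numerical stability or run experiments. We do not know whether the additive $\kappa^\omega$ can be reduced to $\kappa^2$, and we prove no lower bound for Theorem 3.

## References

- Alweiss, R.; Liu, Y. P.; and Sawhney, M. 2021. Discrepancy minimization via a self-balancing walk. *STOC*.
- Baharav, T., and Tse, D. 2019. Ultra fast medoid identification via correlated sequential halving. *NeurIPS*.
- Bansal, N. 2010. Constructive algorithms for discrepancy minimization. *FOCS*.
- Boyaval, S., and Lelièvre, T. 2010. A variance reduction method for parametrized stochastic differential equations using the reduced basis paradigm. *Commun. Math. Sci.* 8.
- Carmon, Y.; Jambulapati, A.; Jin, Y.; and Sidford, A. 2024. A whole new ball game. *SODA*. arXiv:2311.10886.
- Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.
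- Cohen, M. B.; Lee, Y. T.; Musco, C.; Musco, C.; Peng, R.; and Sidford, A. 2015. Uniform sampling for matrix approximation. *ITCS*.
- Csikós, M., and Mustafa, N. 2021. Escaping the curse of spatial partitioning. *SoCG*.
- Deng, Y.; Li, X.; Song, Z.; and Weinstein, O. 2025. Discrepancy minimization in input-sparsity time. *ICML*.
- DeVore, R.; Petrova, G.; and Wojtaszczyk, P. 2013. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37.
- Dwivedi, R., and Mackey, L. 2024. Kernel thinning. *JMLR* 25.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2002. PAC bounds for multi-armed bandit and Markov decision processes. *COLT*.
- Fisch, A., et al. 2026. CollabEval: Statistically efficient collaborative model evaluation via matrix completion. arXiv:2607.05046.
- Grigoriadis, M., and Khachiyan, L. 1995. A sublinear-time randomized approximation algorithm for matrix games. *Oper. Res. Lett.* 18.
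- Heinrich, S. 2001. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*.
- Larsen, K. G. 2023. Fast discrepancy minimization with hereditary guarantees. *SODA*.
- Liu, R.; Wu, T.; and Mozafari, B. 2019. A bandit approach to maximum inner product search. *AAAI*. arXiv:1812.06360.
- Lovász, L.; Spencer, J.; and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European J. Combin.* 7.
- Matoušek, J. 2013. The determinant bound for discrepancy is almost tight. *Proc. AMS* 141.
- Matoušek, J.; Nikolov, A.; and Talwar, K. 2020. Factorization norms and hereditary discrepancy. *IMRN*.
- Matoušek, J.; Welzl, E.; and Wernisch, L. 1993. Discrepancy and approximations for bounded VC-dimension. *Combinatorica* 13.
- Saad, E. M.; Blanchard, G.; and Verzelen, N. 2023. Covariance adaptive best arm identification. arXiv:2306.02630.
- Shetty, A.; Dwivedi, R.; and Mackey, L. 2022. Distribution compression in near-linear time. *ICLR*.
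- Shrivastava, A., and Li, P. 2014. Asymmetric LSH (ALSH) for sublinear time maximum inner product search (MIPS). *NIPS*.
- Spielman, D., and Srivastava, N. 2011. Graph sparsification by effective resistances. *SIAM J. Comput.* 40.
- Tiwari, M., et al. 2024. Faster maximum inner product search in high dimensions. *ICML*. arXiv:2212.07551.
- Tolochinsky, E.; Tenzer, Y.; and Romano, Y. 2026. Valid best-model identification for LLM evaluation via low-rank factorization. arXiv:2605.10405.
- Tropp, J. 2012. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

## A. Detailed Proofs

### Proof of Lemma 1

(a) Submatrices of order at most $k$ are covered by $D(k)$. Let $B$ be an $r\times r$ submatrix with $k<r\le d$. By the Cauchy–Binet formula, the squares of its $\binom rk^2$ minors of order $k$ sum to the $k$-th elementary symmetric function of the eigenvalues of $B^TB$. By the AM–GM inequality, this sum is at least $\binom rk|\det B|^{2k/r}$. Hence
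$$|\det B|^{2k/r}\le\binom rkD(k)^{2k}\le(ed/k)^kD(k)^{2k}.$$

(b) We have $D(\kappa)\le\epsilon\kappa$. Use monotonicity when $d\le\kappa$, and part (a) when $d>\kappa$.

(c) If $\alpha\ge\epsilon$, take $k=\lceil\epsilon\kappa/\alpha\rceil\le\kappa$. Then $D(k)\le\epsilon\kappa\le\alpha k$, and $k\le2\epsilon\kappa/\alpha$ because $\epsilon\kappa\ge1$. If $\alpha<\epsilon$, take $k=\lceil e(\epsilon/\alpha)^2\kappa\rceil\le4(\epsilon/\alpha)^2\kappa$. Part (b) gives $D(k)^2\le e\epsilon^2\kappa k\le\alpha^2k^2$. ∎

### Proof of Lemma 2

Write $s=s_\epsilon(A)$, and let $k$ be the maximum in the statement, so that $\epsilon k\ge1$. We first show that $D(k)\le16\epsilon k$. Let $B$ be a $d\times d$ submatrix with $d\le k$. If $d\le\log_2(2/\epsilon)$, then $|\det B|^{1/d}\le\sqrt d\le\epsilon k$.

Otherwise $2/\epsilon\le2^d$. The convex hull of the origin and the columns of $B$ has volume $|\det B|/d!$. Each of its points is $\lambda y$, where $\lambda\in[0,1]$ and $y$ is a convex combination of the columns. By the definition of $s$, the point $y$ is within $\epsilon$ in $\ell_\infty$ of an average of at most $s$ columns of $B$. There are at most $\binom{d+s}d\le(2k)^d/d!$ such averages.

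Rounding $\lambda$ down to a multiple of $\epsilon$ leaves at most $2/\epsilon$ values and adds error at most $\epsilon$. The hull is therefore covered by at most $2^d(2k)^d/d!$ cubes of side $4\epsilon$. Comparing volumes gives $|\det B|\le(16\epsilon k)^d$.

Lemma 1(a) now gives $D(700k)\le16\sqrt{700e}\;\epsilon k\le700\,\epsilon k$. ∎

### Proof of Lemma 3

For the analysis, continue the walk when $|\alpha_j|>1$ by setting $x_j=-\alpha_j$. In every case $x_j=-\alpha_j+\xi_j$, where, given the past, $\xi_j$ is centered and lies in an interval of length $2$.

We prove by induction that $\mathbb E\,e^{\langle u,w_j\rangle}\le e^{3L\|u\|^2}$ for all $u$. Put $a=\langle u,y_j\rangle$ and $u'=u-ay_j/(6L)$. Then $\langle u,w_j\rangle=\langle u',w_{j-1}\rangle+a\xi_j$. Hoeffding's lemma and the induction hypothesis give
$$\ln\mathbb E\,e^{\langle u,w_j\rangle}\le3L\|u'\|^2+\frac{a^2}2=3L\|u\|^2-a^2\Big(\frac12-\frac{\|y_j\|^2}{12L}\Big)\le3L\|u\|^2 .$$
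It follows that $\mathbb P(|\langle u,w_j\rangle|>t)\le2\exp(-t^2/(12L\|u\|^2))$ for $u\ne0$. Applying this to $w_{j-1}$ with $u=y_j$ and $t=6L$, and summing over $j$, bounds the probability of aborting. Taking $j=m$ and $t=\sqrt{12}\,L\|u\|$ gives the second claim. ∎

### Proof of Lemma 4

The bound on $\|Z\|_F^2$ is immediate. Let $U_t$ be the span of $b_1,\dots,b_t$. Choosing $c_t=\sqrt{t/d}\,\langle b,u_t\rangle$ gives
$$\rho_Z(b)\le\operatorname{dist}(b,U_d)^2+\sum_{t=1}^d\frac td\langle b,u_t\rangle^2=\frac1d\sum_{t=1}^d\operatorname{dist}(b,U_{t-1})^2 .$$
The equality follows by summing the identities $\operatorname{dist}(b,U_{t-1})^2=\operatorname{dist}(b,U_d)^2+\sum_{r=t}^d\langle b,u_r\rangle^2$.

Each $\operatorname{dist}(b,U_{t-1})$ has the same law as $g_t=\operatorname{dist}(b_t,U_{t-1})$. Hence $\mathbb E\,\rho_Z(b)\le\frac1d\,\mathbb E\sum_tg_t^2$.

We bound this sum for every outcome. Let $g_{(k)}$ be the $k$-th largest of the $g_t$, and suppose it is positive. Let $W$ consist of the $k$ rows $b_t$ with the largest $g_t$, in their original order. Each is at distance at least $g_{(k)}$ from the span of its predecessors in $W$. By the Cauchy–Binet formula,
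$$g_{(k)}^{2k}\le\det(WW^T)\le\binom mkD_B(d)^{2k}.$$
So $g_{(k)}^2\le e\,m\,D_B(d)^2/k$. Summing over $k\le d$ completes the proof. ∎

### Proof of Lemma 5

Since $F^TF=(I+YY^T)^{-1}$, we have
$$\hat\rho:=\|FPb\|^2=\min_c\big\{\|P(b-Zc)\|^2+\|c\|^2\big\}.$$
Given $P$, the test statistic is distributed as $\hat\rho\,\chi^2_{16L}/(16L)$. It has mean $\hat\rho$, and it is less than $\hat\rho/2$ with probability at most $e^{-L}$.

(a) Substitute the $c$ that attains $\rho_Z(b)$, and use $\mathbb E\,P^TP=I$. This gives $\mathbb E\,\hat\rho\le\rho_Z(b)$, and Markov's inequality applies.

(b) We use the matrix Chernoff bound (Tropp 2012). If $X_t$ are independent positive semidefinite $r\times r$ matrices of operator norm at most $R$, and $\sum_t\mathbb EX_t=I$, then $\sum_tX_t\succeq I/2$ with probability at least $1-re^{-1/(8R)}$.

Let $W=[\,b/\Delta\ \ Z\,]$ and $G=W^TW+I$. Because $|b_j|\le1$, the rows $w_j$ of $W$ satisfy $\|w_j\|^2\le\ell_j$. Set
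$$X_t=\frac1h\,G^{-1/2}\Big(\frac{w_{j_t}w_{j_t}^T}{\pi_{j_t}}+I\Big)G^{-1/2}.$$
Then $\sum_t\mathbb EX_t=I$. As $G\succeq I$, each $X_t$ has norm at most $(\ell+1)/h\le1/(8L)$. So with probability at least $1-(d+1)e^{-L}$,
$$W^TP^TPW+I\succeq\tfrac12(W^TW+I).$$
Evaluating both quadratic forms at $(\Delta,-c)$ shows that, for all $c$ at once,
$$\|P(b-Zc)\|^2+\|c\|^2+\Delta^2\ge\tfrac12\big(\rho_Z(b)+\Delta^2\big).$$
Thus $\rho_Z(b)\le2\hat\rho+\Delta^2$. If $\rho_Z(b)>5\Delta^2$, then $\hat\rho>2\Delta^2$, and the test rejects except with further probability $e^{-L}$.

(c) The probabilities $\pi_j$ and a table for sampling from them take time $O(md)$. Forming $\Gamma F$ takes matrix products and one positive definite inversion, at total cost $\tilde O((h+d)^\omega)$. Applying the test multiplies the $16L\times h$ matrix $\Gamma F$ by $Pb$. ∎

### Proof of Lemma 6

If $m\le\Delta^2$, then $\rho_Z(b)=\|b\|^2\le\Delta^2$ and the lemma holds. Assume $m>\Delta^2$. Each $d$ used in step 4 is at most $m/(2L^2)$. Hence $H_d\le L$, at most $L$ values of $d$ are used, and at most $L^2$ tests are drawn.

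(a) The values of $d$ used sum to at most $m/L^2$. Each contributes at most $L\cdot dH_d\le L^2d$ to $\|Z\|_F^2$, so $\|Z\|_F^2\le m$.

Each test uses fresh randomness. By Lemma 5(b) and a union bound, except with probability $O(nmL^2e^{-L})$, every row deleted by a test for $Z'$ has $\rho_Z(b)\le\rho_{Z'}(b)\le5\Delta^2$.

(b) Call $d$ *sufficient* if $d\Delta^2\ge e^2Lm\,D_B(d)^2$. By Lemmas 4 and 5(a), one repetition with a sufficient $d$ leaves, in conditional expectation, at most a $1/e$ fraction of $\mathcal I$. The probability that any row survives $L$ such repetitions is at most $ne^{-L}$.

Outside this event, no sufficient value is doubled. Any $d$ that reaches step 3 is then either the initial value, which has $d\Delta^2\le2m$, or twice an insufficient value. Since $D_B\ge1$ is nondecreasing and $2e^2<15$, the claim holds in both cases.

(c) Combine $m<2L^2d$ with part (b). We have $D_B(d)\le D_B(m)$ because $B$ has only $m$ columns. ∎

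### Proof of Theorem 1

Call one iteration of the loop in step 3 of Algorithm 2 a *pass*. Any returned $Z$ has $\|Z\|_F^2\le|J|$, so a completed pass removes more than half of $J$. A halving therefore takes at most $\log_2M$ passes. For large $C$ we have $1+\log_2M_0\le L$, and there are at most $L^2$ passes in all. The algorithm stops at $M=2$ at the latest, since there $\Delta<1$ and Enclose returns $\bot$. By multilinearity, every matrix $B_J$ satisfies $D_{B_J}\le D_A=D$.

*The good event.* We require the following.

- The initial $S$ is an $(\epsilon/2)$-sample. By Hoeffding's inequality, this fails with probability at most $2ne^{-L}$.
- The conclusions of Lemma 6 hold in every pass.
- No walk aborts, and in every pass the bound of Lemma 3 holds for the vector $u$ that (1) assigns to each row of $B_J$. These vectors are fixed before the walk starts.

Applying the lemmas conditionally on the past, the total failure probability is $O(nM_0L^4e^{-L})$. This is at most $\delta$ for large $C$. Assume from now on that the good event holds.

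*Accuracy.* By (1), Lemma 6(a) and Lemma 3, every completed pass satisfies
$$\Big|\sum_{j\in J'}x_jB_{ij}\Big|\le\sqrt{12}\,L\cdot\sqrt5\,\Delta\le8L\eta M\qquad\text{for all }i.$$
A halving changes the sample mean of row $i$ by exactly $\frac2M\sum_jx_jB_{ij}$. Each pass thus contributes at most $16L\eta$, and all passes together contribute at most $16L^3\eta=\epsilon/2$. The output is an $\epsilon$-sample.

*Size.* When the algorithm returns, Lemmas 6(c) and 1(b) give
$$\eta^2M^2\le30L^3D(M)^2\le30e\,L^3\epsilon^2\kappa\max\{\kappa,M\}.$$
Hence $M=O(L^9\kappa)$.

*Cost.* Consider a value $d$ used in step 4 of Enclose when the sample has size $M$. Then $d\le m\le M$. Since $\Delta=\eta M$, Lemmas 6(b) and 1(b) give
$$d^2\le dM\le15L\,D(d)^2/\eta^2=O(L^7)\,\kappa\max\{\kappa,d\}.$$
It follows first that $d=\tilde O(\kappa)$, and then that $dM=\tilde O(\kappa^2)$. The test has $\ell\le m/\Delta^2+dH_d\le d(1+L)$, so $h=\tilde O(\kappa)$.

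One repetition therefore makes at most $2dm+2nh=\tilde O(\kappa^2+n\kappa)$ pulls. By Lemma 5(c), its test takes time $\tilde O(n\kappa+\kappa^\omega)$.

To orthogonalize the $d$ rows, recurse on the first half, project the second half away from it by matrix multiplication, and recurse on the result. The cost satisfies $T(d)\le T(\lceil d/2\rceil)+T(\lfloor d/2\rfloor)+O(md^{\omega-1})$. So $T(d)=O(md\cdot d^{\omega-2})=\tilde O(\kappa^\omega)$.

The walk takes time linear in $m$ and in the number of entries of $Z$, which is $\tilde O(\kappa^2)$. Drawing and maintaining $S$ costs $\tilde O(M_0)=\tilde O(\kappa^2)$, because $\kappa\ge1/\epsilon$. There are at most $L^4$ repetitions, which gives the stated bounds. The last sentence of the theorem follows from Lemma 2. ∎

### Proof of Corollary 1

Apply Theorem 1 with accuracy $\epsilon/3$. By Lemma 1(c), this changes $\kappa$ by at most a constant factor. Average each row over the sample and return the row with the largest average.

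For (a), take $A=V\operatorname{diag}(q)$ with uniform $\nu$. For (b), assume $q\ne0$, and take $A=V\operatorname{diag}(\operatorname{sign}q)$ and $\nu_j=|q_j|/\|q\|_1$. A sampling table for $\nu$ takes time $O(N)$. In both cases $D_A\le D_V$. ∎

### Proof of Theorem 2

Put
$$k^*=\min\Big\{N,\ \frac1{16\epsilon^2},\ \max\Big\{\frac{\bar\kappa}4,\frac{\bar\kappa^2}{16n}\Big\}\Big\}\ge4 .$$
Let $k=4g^2$ be the largest even square that is at most $k^*$, so $k\ge k^*/4$. Let $\sigma=4\epsilon\sqrt k\le1$. We show that $T\ge nk/512$, which implies the theorem.

*The instances.* Start from an $n\times k$ base matrix with entries $\pm\sigma$. Repeat each column $\lfloor N/k\rfloor$ times, and fill the remaining columns, at most $N/2$ of them, with zeros. The rank is at most $\min\{n,k\}$. By Hadamard's inequality and the choice of $k$,
$$D(\bar\kappa)\le\max\big\{1,\ 4\epsilon\sqrt{k\min\{n,k\}}\big\}\le\epsilon\bar\kappa .$$
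So every such matrix belongs to the class.

Under $\mathbb P_0$, the base rows are independent and uniform among rows with exactly $k/2$ positive entries. Under $\mathbb P_i$, row $i$ instead has $k/2+g$ positive entries. Its true mean is then at least $g\sigma/k=2\epsilon$, and all other means are $0$. Thus $i$ is the only $\epsilon$-optimal arm.

*Indistinguishability.* Let $t=k/64$. Let $E_i$ be the event that the algorithm outputs $i$ or requests more than $t$ distinct base entries of row $i$. By exchangeability, the new entries revealed in a row may be generated in advance as draws without replacement. The event $E_i$ depends on row $i$ only through its first $\lfloor t\rfloor$ draws.

After $r\le k/4$ draws, the conditional probability of a positive entry under $\mathbb P_0$ lies in $[1/3,2/3]$. Under $\mathbb P_i$ it is larger by $g/(k-r)\le4g/(3k)$. Bounding relative entropy by the $\chi^2$ divergence, each draw contributes at most
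$$\frac{(4g/(3k))^2}{2/9}=\frac2k .$$
The chain rule and Pinsker's inequality give $\mathbb P_i(E_i)\le\mathbb P_0(E_i)+1/8$.

The algorithm has one output and makes at most $T$ pulls, so $\sum_i\mathbb P_0(E_i)\le1+T/t$. Averaging over $i$ gives
$$\frac34\le\frac1n+\frac T{nt}+\frac18 .$$
As $n\ge2$, we conclude that $T\ge nt/8=nk/512$. ∎

### Proof of Theorem 3

*The ideal process.* Let $\theta=\epsilon/4$ and $T=\lceil32\epsilon^{-2}\ln(2nN/\delta)\rceil$. At step $t$, draw $i_t\sim x_t$ and $j_t\sim y_t$ independently, where
$$x_t(i)\propto\exp\Big(\theta\sum_{r<t}A_{ij_r}\Big),\qquad y_t(j)\propto\exp\Big(-\theta\sum_{r<t}A_{i_rj}\Big).$$
Output the empirical distributions $x$ and $y$ of the draws. This is the sampling scheme of Grigoriadis and Khachiyan.

Exponential weights on $n$ actions with payoffs in $[-1,1]$ has regret at most $(\ln n)/\theta+\theta T/2$ on every sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Adding the bounds for the two players gives
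$$\max_i(Ay)_i-\min_j(A^Tx)_j\le\frac{\ln(nN)}{\theta T}+\theta+\frac1T\sum_t\big(x_t^TA_{\cdot j_t}-A_{i_t\cdot}\,y_t\big).$$
The first two terms total at most $3\epsilon/8$. The summands are martingale differences bounded by $2$. By Azuma's inequality, their average exceeds $\epsilon/2$ with probability at most $\delta/2$. It remains to simulate the process quickly. We describe the row player; the column player is handled by transposition.

*Maintaining the scores.* Divide time into $R=\lceil T/w\rceil=\tilde O(1/\epsilon)$ epochs of $w=\lceil1/\epsilon\rceil$ steps, and put $\Lambda=2+\lfloor\log_2R\rfloor$. Whenever an aligned block of $2^a$ epochs ends, apply Corollary 1 to the matrix of the columns $j_r$ drawn in that block. Use accuracy $\alpha_a=2^{-a}/\Lambda$, failure probability $\delta/(16R)$ and fresh randomness. The two players make at most $4R$ calls, so all calls succeed with probability at least $1-\delta/4$.

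Each call gives every row sum over its block within $w/\Lambda$. The completed epochs are a union of at most $\Lambda$ blocks, and the current epoch changes a sum by at most $w$. So every score $\sum_{r<t}A_{ij_r}$ is known within $2w\le1/\theta$, and every unnormalized weight is known within a factor $e$.

*Sampling.* At the start of each epoch, build a table for sampling from the estimated weights. To draw $i_t$, propose a row from the table and compute its exact score in time $O(T)$. Accept it with probability equal to its true weight divided by $e$ times its estimated weight, and repeat until a row is accepted.

While the estimates are correct, this probability lies in $[e^{-2},1]$ and the accepted row has law exactly $x_t$. The simulation can therefore be coupled with the ideal process until a call fails. Except with further probability $\delta/4$, it makes $\tilde O(T)$ proposals in all.

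*Time.* The tables cost $\tilde O(nR)=\tilde O(n\kappa)$, and the proposals cost $\tilde O(T^2)=\tilde O(\epsilon^{-4})$. Since $\epsilon/\alpha_a\le\epsilon R\Lambda=\tilde O(1)$, Lemma 1(c) gives $\kappa_{\alpha_a}(A)=\tilde O(2^a\epsilon\kappa)$. This also bounds the parameter of each block's matrix.

There are at most $R2^{-a}$ blocks of $2^a$ epochs, so the parameters of all calls sum to $\tilde O(\kappa)$. The calls thus cost $\tilde O(n\kappa+\kappa^\omega)$ in total. Adding the cost of the column player completes the proof. ∎
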